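# Polynomial-Time Global Convergence of an Online Actor-Critic Algorithm with Uncorrected Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online actor-critic algorithms mix uniformly random actions into the policy so that the critic can learn. These actions bias the policy gradient, and the bias is usually removed by importance weights or by simulating a second Markov chain for the actor. We study the tabular softmax algorithm which takes no such precaution and updates the actor with the critic's own sample. We prove that the bias accelerates learning. For rewards bounded below by a positive constant, the last iterate is $\varepsilon$-optimal with high probability after $\tilde O(\varepsilon^{-2})$ steps of a single trajectory. The constant is polynomial in the numbers of states and actions, the effective horizon and a hitting time. For nonnegative rewards the number of steps is still polynomial. In contrast, on a two-state problem, the limit ODE of the unbiased two-chain algorithm needs a total learning rate that is exponential in the number of actions, under every learning and exploration schedule. The proof treats the bias as a logarithmic barrier weighted by the critic. A corrector removes the critic error from the actor's drift, and a Poisson equation controls the sampling noise.

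## 1 Introduction

An actor-critic algorithm needs two kinds of data. The critic must see every action, so its samples are drawn from an exploratory policy. The policy gradient theorem [16], however, asks for samples from the actor's own policy. Wang and Sirignano [18] meet both requirements by simulating two Markov chains. They prove that the resulting tabular algorithm has an ODE limit which approaches the optimal value at rate $O(1/\log t)$. They also point out that the second simulation is expensive, and that convergence may be very slow in large problems.

We ask what happens if the second chain is deleted and the actor receives the critic's exploratory sample, with the update formulas unchanged. One might expect the resulting bias to be an error which is at best harmless. We show that it turns an exponentially slow method into a polynomial one.

Three features of the algorithm in [18] combine to produce this effect. The rewards are nonnegative, the actor uses no baseline, and exploration is a mixture with the uniform distribution. Each exploratory action is therefore reinforced, however unlikely it is under the actor. This keeps the softmax policy away from the boundary of the simplex, where unbiased gradients stall.

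### 1.1 Related literature

**Policy gradient.** Exact softmax policy gradient converges globally [1] at rate $O(1/t)$ [14], with a constant that depends on the trajectory. It can need $|\mathcal X|^{2^{\Omega(1/(1-\gamma))}}$ iterations [12]. An explicit log-barrier gives polynomial constants, with $O(\varepsilon^{-2})$ exact gradient steps [1] or $\tilde O(\varepsilon^{-6})$ samples [19, 20]. These guarantees do not concern the last iterate. In [10], polynomial last-iterate bounds are obtained by replacing the softmax with a Tsallis parametrization. The corresponding softmax bound there is exponential.

**Actor-critic.** For single time-scale softmax actor-critic, [7] proves sample complexity $O(\varepsilon^{-3})$, and [8] proves $O(\varepsilon^{-2})$ using momentum. Both use independent samples and an exploration assumption, which is examined in [5]. The analysis in [21] allows uncorrected state distributions and uses a decaying KL penalty. Hamza and Chen [5] obtain $\tilde O(\varepsilon^{-2})$ for the last iterate under a weaker irreducibility assumption than ours. Their data come from a fixed behavior policy, and their actor moves the whole policy table towards a greedy or natural-gradient target.

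**Uncorrected off-policy updates.** The closest idea is due to Arnal et al. [2]. They study REINFORCE without importance weights in bandits, with a behavior policy that is frozen during each round of optimization. They show that a low baseline preserves a wide support, while a high baseline collapses it. They do not give finite-sample bounds for MDPs or consider a learned critic.

**Stochastic approximation.** We use the Poisson equation as in [4, 18]. Our corrector is a perturbed test function [9], related to the decoupling transformation of [6]. The noise in the critic is separated as in [17]. That softmax curvature and noise are controlled by the gradient was observed in [13, 15]. Logarithmic bounds on the logits, combined with conservation of their sum, are used for bandits in [11].

Our result adds to this literature in two ways. First, for a softmax actor with plain score-function updates, it improves the best bound with polynomial constants that we know of from $\tilde O(\varepsilon^{-6})$ to the optimal order $\tilde O(\varepsilon^{-2})$. It does so for the last iterate, with one Markovian sample per update and with no penalty, projection, momentum or preconditioner. Second, it identifies the cause of the improvement as the exploration bias that algorithms are normally designed to remove.

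## 2 Actor-Critic Algorithms

Let $(\mathcal X,\mathcal A,p,\mu,r,\gamma)$ be a finite MDP with initial distribution $\mu$ and discount factor $\gamma\in(0,1)$. Write $K=|\mathcal A|\ge2$, $H=1/(1-\gamma)$ and $\xi=(x,a)$. The state and action values of a policy $f$ are $V^f$ and $Q^f$, and the optimal values are $V^*$ and $Q^*$. The actor and the exploration policy are

$$
f_\theta(x,a)=\frac{e^{\theta(x,a)}}{\sum_{a'}e^{\theta(x,a')}},\qquad g_\theta(x,a)=(1-\eta)f_\theta(x,a)+\frac\eta K. \tag{2.1}
$$

Let $P_\theta(\xi;y,a')=p(y|\xi)g_\theta(y,a')$ be the transition matrix on state-action pairs. We often omit the subscript $\theta$.

**The two-chain algorithm.** In [18], the critic is trained on the MDP under $g_\theta$. The actor is trained under $f_\theta$ on a second chain, which restarts from $\mu$ with probability $1-\gamma$ at each step. The limit ODE is

$$
\begin{aligned}
\dot Q(\xi)&=\alpha\,\pi^{g}(\xi)\,(r+\gamma PQ-Q)(\xi),\\
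\dot\theta(x,a)&=\zeta_t\,\nu^f_\mu(x)f(x,a)\Big[Q(x,a)-\sum_{a'}f(x,a')Q(x,a')\Big].
\end{aligned} \tag{2.2}
$$

Here $g$ has exploration rate $\eta_t$, $\pi^g$ is the stationary distribution of $P$, and $\nu^f_\mu(x)=\sum_{n\ge0}\gamma^n\mathbf P^f_\mu(x_n=x)$.

**The one-chain algorithm.** Fix $\kappa\in\{0,1-\gamma\}$, and write $f_k,g_k$ for the policies with parameter $\theta_k$. At step $k$, draw $a_k\sim g_k(x_k,\cdot)$ and $y_k\sim p(\cdot|x_k,a_k)$. With $\xi_k=(x_k,a_k)$, update

$$
\begin{aligned}
Q_{k+1}(\xi)&=Q_k(\xi)+\frac1N\mathbf 1_{\{\xi_k=\xi\}}\Big[r(\xi_k)+\gamma\sum_{a'}g_k(y_k,a')Q_k(y_k,a')-Q_k(\xi_k)\Big],\\
\theta_{k+1}(x,a)&=\theta_k(x,a)+\frac\zeta N\,Q_k(\xi_k)\,\mathbf 1_{\{x_k=x\}}\big[\mathbf 1_{\{a_k=a\}}-f_k(x,a)\big].
\end{aligned} \tag{2.3}
$$

With probability $1-\kappa$ set $x_{k+1}=y_k$, and otherwise draw $x_{k+1}\sim\mu$. The two values of $\kappa$ correspond to keeping either one of the two simulators of [18]. The algorithm runs for $NT$ steps with constant $\zeta$ and $\eta$.

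Let $d_\theta$ be the stationary distribution of the state chain $(x_k)$ under the fixed policy $g_\theta$, and let $\pi_\theta(x,a)=d_\theta(x)g_\theta(x,a)$. Define

$$
\Pi=\operatorname{diag}(\pi_\theta),\qquad (Lu)(x,a)=u(x,a)-f(x,a)\sum_{a'}u(x,a').
$$

Averaging (2.3) gives the ODE

$$
\dot Q=\Pi(r+\gamma PQ-Q),\qquad \dot\theta=\zeta L\Pi Q. \tag{2.4}
$$

By (2.1), the actor's drift splits as

$$
\begin{aligned}
(L\Pi Q)(x,a)={}&(1-\eta)\,d(x)f(x,a)\Big[Q(x,a)-\sum_{a'}f(x,a')Q(x,a')\Big]\\
&+\frac\eta K\,d(x)\Big[Q(x,a)-f(x,a)\sum_{a'}Q(x,a')\Big].
\end{aligned} \tag{2.5}
$$

The first line is a state-wise rescaling of the actor's drift in (2.2). The second line is the bias. Its bracket is the derivative in $\theta(x,a)$ of $\sum_{a'}Q(x,a')\log f_\theta(x,a')$, which is a logarithmic barrier when $Q>0$.

**Challenges for mathematical analysis:** The weights of the barrier change as the algorithm learns, so there is no fixed regularized objective to work with. In addition, a budget of $\varepsilon^{-2}$ samples leads to a step size of order $\varepsilon$. The critic then fluctuates on the scale $\sqrt\varepsilon$, which is much larger than both the target accuracy and the force of the barrier.

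**Overview of the proof:** The logits stay of size $O(\log T)$, while the barrier raises the logit of an advantageous action at a speed of order $\eta$. Hence no action can remain advantageous for longer than $\tilde O(1/\eta)$ units of time. Meanwhile, the bias lowers the values at a rate of only $O(\eta^2)$. Each time window of length $\tilde O(1/\eta)$ thus performs an approximate step of value iteration. A change of variables makes the critic error enter both estimates quadratically, which is enough to tolerate its fluctuations.

## 3 Main Result

**Assumption 3.1.** The rewards lie in $[r_{\min},1]$ for some $r_{\min}\ge0$. The initial values satisfy $\theta_0=0$ and $0\le Q_0\le H$.

**Assumption 3.2.** There is a $D<\infty$ with the following property. Under every stationary policy of full support, the state chain with kernel $(1-\kappa)p+\kappa\mu$ satisfies $\mathbf E_x\min\{k\ge1:x_k=y\}\le D$ for all $x,y$.

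For $\kappa=0$, Assumption 3.2 holds if every deterministic policy induces an irreducible chain. For $\kappa=1-\gamma$, it holds in every MDP with $\mu>0$, with $D=H/\min_x\mu(x)$. We put $M=|\mathcal X|KHD$.

**Theorem 3.3 (Global Convergence).** *There is an absolute constant $c$ such that the following holds under Assumptions 3.1 and 3.2. Let $C_0\ge M^c$, $0<\zeta\le1/C_0$ and $\eta,\delta\in(0,1)$. Let $T\ge3$ and $N$ be positive integers with*

$$
N\ge T\ell,\qquad \ell:=\log\big(12|\mathcal X|KNT/\delta\big).
$$

*With probability at least $1-\delta$, the algorithm (2.3) satisfies, for all $NT/2\le k\le NT$,*

$$
\|V^*-V^{f_k}\|_\infty\le C_0\left[\eta^2T+\frac1{\zeta^2T}+\Big(\frac{C_0\log^2T}{\zeta\eta T}-r_{\min}\Big)_+\right]. \tag{3.1}
$$

*The solution of the ODE (2.4) satisfies the same bound for all $t\in[T/2,T]$.*

**Corollary 3.4 (Sample Complexity).** *Take $\zeta=1/C_0$, and let $\tilde O$ hide logarithmic factors.*

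1. *If $r_{\min}>0$ and $\eta=C_0^2\log^2T/(r_{\min}T)<1$, the error is at most $2C_0^5\log^4T/(r_{\min}^2T)$. Hence $NT=\tilde O(C_0^{10}r_{\min}^{-4}\varepsilon^{-2})$ samples give an $\varepsilon$-optimal last iterate.*
2. *For any $r_{\min}\ge0$ and $\eta=T^{-2/3}$, the error is at most $3C_0^3T^{-1/3}\log^2T$. Hence $NT=\tilde O(C_0^{18}\varepsilon^{-6})$ samples suffice.*

Both statements follow by substituting in (3.1) and taking $N=\tilde O(T)$. Replacing $r$ by $(1+r)/2$ halves every optimality gap and gives $r_{\min}=1/2$. After this shift, the first bound applies to all rewards in $[0,1]$.

No schedule gives the unbiased dynamics a guarantee of this kind.

**Theorem 3.5 (Lower Bound for Two Chains).** *Let $K\ge10$ and $0<\varepsilon<1/300$. There is an MDP with two states, $K$ actions, $\gamma=1/2$, uniform $\mu$ and rewards in $[0,1]$, which satisfies Assumption 3.2 with $D=1+1/\varepsilon$ and has the following property. For every $\alpha>0$ and all continuous schedules $\zeta_t>0$, $\eta_t\in[0,1]$, the solution of (2.2) from $\theta=Q=0$ satisfies*

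$$
\|V^*-V^{f_t}\|_\infty>\varepsilon\qquad\text{whenever}\qquad 1+K\int_0^t\zeta_s\,ds\le(300\varepsilon)^{-K/2}. \tag{3.2}
$$

**Remark 3.6.**

1. Take $\varepsilon=1/1200$ in Theorem 3.5. The two-chain ODE needs $\int_0^t\zeta_s\,ds\ge(2^K-1)/K$ to reach accuracy $\varepsilon$. On the same MDP and from the same initial point, the one-chain ODE needs time polynomial in $K$, with $\zeta\le1$. The lower bound concerns the ODE, and we make no claim about the two-chain algorithm at finite $N$.
2. The order $\varepsilon^{-2}$ cannot be improved by any algorithm, since that many samples are needed to distinguish transition probabilities which differ by order $\varepsilon$ (see [3]). We have not tracked or optimized the exponent $c$. The tuning uses the horizon $T$ and an upper bound on $D$.
3. The sign of the rewards matters. With negative rewards, every deterministic policy, including the worst one, attracts an open set of initial conditions of (2.4). This is proven in Appendix A.

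## 4 Drift and Fluctuation Estimates

This section has four steps:

- Bound the derivatives of the value function by the weighted advantage.
- Construct test functions whose drifts have no term linear in the critic error.
- Bound the fluctuations of these test functions with a Poisson equation.
- Deduce *a priori* bounds for the logits and the cumulative critic error.

**Notation.** The letter $C$ denotes a quantity of the form $M^{c'}$ with $c'$ absolute, which may change from line to line. It never depends on $C_0,\zeta,\eta,T,N$ or $\delta$. The exponent $c$ is chosen last, so that $C_0$ exceeds finitely many such quantities. Put

$$
h=\frac1N,\qquad \rho=\eta^2T+\frac1{\zeta^2T},\qquad \beta=\Big(\frac{C_0\log^2T}{\zeta\eta T}-r_{\min}\Big)_+.
$$

The left side of (3.1) is at most $H\le C_0$, so we may assume $\rho\le1$ and $\beta\le1$. Then

$$
N\ge T\ge C_0^2,\qquad h\ell\le\frac1T\le\rho,\qquad \eta\le\frac\rho2\le\frac12,\qquad \eta T\ge C_0\log^2T. \tag{4.1}
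$$

The iterates $z_k=(\theta_k,Q_k)$ stay in the convex set $\mathcal Z=\mathbb R^{\mathcal X\times\mathcal A}\times[0,H]^{\mathcal X\times\mathcal A}$, and $\sum_a\theta_k(x,a)=0$ for every $x$. For a function $U$ on $\mathcal Z$, let $\mathcal LU$ be its derivative along the vector field (2.4).

Write $V^\theta=V^{g_\theta}$ and $Q^\theta=Q^{g_\theta}$, and define

$$
\phi=Q-Q^\theta,\qquad e(\theta)=\|V^*-V^\theta\|_\infty,\qquad G(x,a)=f(x,a)\Big[Q^\theta(x,a)-\sum_{a'}f(x,a')Q^\theta(x,a')\Big].
$$

The norm $\|\cdot\|$ is Euclidean, and $\|\phi\|_\pi^2=\sum_\xi\pi(\xi)\phi(\xi)^2$. The Bellman equations give

$$
\mathcal LQ=-\Pi(I-\gamma P)\phi,\qquad 0\le Q^*-Q^\theta\le\gamma\,e(\theta). \tag{4.2}
$$

### 4.1 Regularity

Call a function on $\mathcal Z$ *regular* if, for each $j\ge0$, its partial derivatives of order $j$ are bounded by $M^{c_j}$ with $c_j$ absolute. Derivatives, products and sums of polynomially many regular functions are regular. If a matrix $A$ is regular and $\|A^{-1}\|\le C$, then $A^{-1}$ is regular, because $\partial A^{-1}=-A^{-1}(\partial A)A^{-1}$.

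In particular, $f$, $g$, $V^\theta$, $Q^\theta$, $\phi$ and $G$ are regular. So is $\nu(x_0,x)=\sum_{n\ge0}\gamma^n\mathbf P^{g_\theta}_{x_0}(x_n=x)$, computed in the MDP without restarts.

**Lemma 4.1.** *We have $d\ge1/D$, and $d$ and $1/d$ are regular. Let $\hat P_\theta$ be the transition matrix of the sampled state chain under $g_\theta$. There is a regular matrix $Z_\theta$ such that $u=Z_\theta v$ solves $u-\hat P_\theta u=v$ whenever $\sum_xd(x)v(x)=0$.*

*Proof.* The mean return time to $x$ is $1/d(x)$, so $d\ge1/D$. Fix a state $o$, let $P^\circ$ be $\hat P_\theta$ with column $o$ set to zero, and put $Z=\sum_{n\ge0}(P^\circ)^n=(I-P^\circ)^{-1}$. The row sums of $Z$ are the expected times to reach $o$. They lie in $[1,D]$, so $Z$ is regular.

The excursion formula $d(y)=Z(o,y)/\sum_{y'}Z(o,y')$ shows that $d$ and $1/d$ are regular. It also shows that $u(o)=0$. Hence $u-\hat P_\theta u=u-P^\circ u=v$. ∎

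Let $\mathcal I$ be the class of functions $\sum_\xi u_\xi\,G(\xi)$ with regular coefficients $u_\xi$. Such a function is bounded by $C\|G\|$.

**Lemma 4.2.** *The first derivatives of $V^\theta$ and $Q^\theta$ belong to $\mathcal I$, and $\mathcal I$ is closed under differentiation. Moreover,*

$$
\|G\|\le C\,(e(\theta)+\eta). \tag{4.3}
$$

*Proof.* Differentiating the Bellman equation for $g_\theta$ gives the policy gradient formula

$$
\partial_{\theta(x,a)}V^\theta(x_0)=(1-\eta)\,\nu(x_0,x)\,G(x,a). \tag{4.4}
$$

Since $Q^\theta(\xi)=r(\xi)+\gamma\sum_yp(y|\xi)V^\theta(y)$, the first claim follows. For $\partial=\partial_{\theta(y,b)}$ we have

$$
\begin{aligned}
\partial G(x,a)={}&\mathbf 1_{\{x=y\}}\big[G(x,a)(\mathbf 1_{\{a=b\}}-f(x,b))-f(x,a)G(x,b)\big]\\
&+f(x,a)\Big[\partial Q^\theta(x,a)-\sum_{a'}f(x,a')\,\partial Q^\theta(x,a')\Big].
\end{aligned}
$$

This belongs to $\mathcal I$, and the product rule gives the second claim.

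Finally, $Q^\theta(x,a)\le V^*(x)\le V^\theta(x)+e(\theta)$ and $\sum_{a'}f(x,a')Q^\theta(x,a')\ge V^\theta(x)-\eta H$. Thus $G(x,a)\le f(x,a)(e(\theta)+\eta H)$. Since $\sum_aG(x,a)=0$, we obtain $\sum_a|G(x,a)|\le2(e(\theta)+\eta H)$. ∎

### 4.2 Correctors for the Critic Error

Let $B=L\Pi Q^\theta$, so that $\mathcal L\theta=\zeta(B+L\Pi\phi)$. We need two estimates for $B$:

$$
|B(x,a)-(1-\eta)d(x)G(x,a)|\le C\eta, \tag{4.5}
$$

$$
B(x,a)\ge d(x)\Big[g(x,a)\big(Q^\theta(x,a)-V^\theta(x)-2\eta H\big)+\frac{\eta\,r_{\min}}K\Big]. \tag{4.6}
$$

The first is immediate from (2.5). For the second, start from $B(x,a)=d(x)[g(x,a)Q^\theta(x,a)-f(x,a)V^\theta(x)]$. Substitute $f=(g-\eta/K)/(1-\eta)$, and use $r_{\min}\le V^\theta\le H$ and $\eta\le1/2$.

To cancel the term $L\Pi\phi$, define the matrices

$$
\Gamma=L\Pi(I-\gamma P)^{-1}\Pi^{-1},\qquad \Lambda=\Gamma-I.
$$

The entries of $\Pi^{-1}$ can be of order $1/\eta$. The next lemma shows that this singularity cancels.

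**Lemma 4.3.** *The matrix $\Gamma$ is regular, and $|\Lambda(\xi,\xi')|+\|\nabla\Lambda(\xi,\xi')\|\le Cg(\xi)$ for all $\xi,\xi'$.*

*Proof.* Write $\Pi(I-\gamma P)^{-1}\Pi^{-1}=I+R$. For $n\ge1$, the entry $P^n(\xi;y,a')$ contains the factor $g(y,a')$, which cancels against $\pi(y,a')$. Therefore

$$
R(\xi;y,a')=g(\xi)\,\frac{d(x)}{d(y)}\,\gamma\sum_{x'}p(x'|\xi)\,\nu(x',y).
$$

Now $\Lambda=R-(I-L)(I+R)$, and row $\xi$ of $I-L$ is $f(\xi)$ times a constant vector. Each entry in row $\xi$ of $\Lambda$ thus has the form $g(\xi)u+f(\xi)u'$ with $u,u'$ regular. The first partial derivatives of $f(\xi)$ and $g(\xi)$ are bounded by $f(\xi)$, and $f(\xi)\le2g(\xi)$. ∎

Our test functions are a corrected logit, a corrected value, and the squared critic error:

$$
\psi=\theta+\zeta(Q+\Lambda\phi),\qquad W_x=V^\theta(x)+\zeta\,\nabla_\theta V^\theta(x)\cdot\Gamma\phi,\qquad Y=\tfrac12\|\phi\|^2.
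$$

The functions $\psi-\theta$, $W_x$ and $Y$ are regular. By Lemma 4.2, the first and second derivatives of $W_x$ are bounded by $C\|G\|$, and

$$
|W_x-V^\theta(x)|\le C\zeta\,(e(\theta)+\eta). \tag{4.7}
$$

**Lemma 4.4.** *On $\mathcal Z$,*

$$
|\mathcal L\psi(\xi)-\zeta B(\xi)|\le C\zeta^2g(\xi)\big(\|\phi\|^2+\|G\|^2+\eta^2\big), \tag{4.8}
$$

$$
\mathcal LW_x\ge\frac\zeta{4D}\sum_aG(x,a)^2-C\big(\zeta^2\|G\|^2+\eta^2+\zeta^2\|\phi\|^2\|\phi\|_\pi^2\big), \tag{4.9}
$$

$$
\mathcal LY\le-\frac1{4H}\|\phi\|_\pi^2+C\big(\zeta\|G\|^2+\eta^2\big). \tag{4.10}
$$

*Proof.* Put $v=\|G\|+\eta+\|\phi\|_\pi$. By (4.5) and $\|\Pi\phi\|\le\|\phi\|_\pi$, we have $\|\mathcal L\theta\|\le C\zeta v$. Lemmas 4.2 and 4.3 then give

$$
\|\mathcal LQ^\theta\|+\|\mathcal L\nabla_\theta V^\theta(x)\|\le C\zeta\|G\|v,\qquad |\mathcal L\Lambda(\xi,\xi')|\le C\zeta g(\xi)v. \tag{4.11}
$$

By (4.2), $\Gamma\mathcal LQ=-L\Pi\phi$. Consequently,

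$$
\mathcal L(\theta+\zeta\Gamma\phi)=\zeta B+\zeta\big[(\mathcal L\Lambda)\phi-\Gamma\mathcal LQ^\theta\big]. \tag{4.12}
$$

Since $\psi=\theta+\zeta\Gamma\phi+\zeta Q^\theta$, it follows that

$$
\mathcal L\psi=\zeta B+\zeta\big[(\mathcal L\Lambda)\phi-\Lambda\mathcal LQ^\theta\big].
$$

Coordinate $\xi$ of the last term is bounded by $C\zeta^2g(\xi)(\|\phi\|+\|G\|)v$. This proves (4.8).

Next, the product rule gives

$$
\mathcal LW_x=\nabla_\theta V^\theta(x)\cdot\mathcal L(\theta+\zeta\Gamma\phi)+\zeta\,\big(\mathcal L\nabla_\theta V^\theta(x)\big)\cdot\Gamma\phi .
$$

By (4.11) and (4.12), this differs from $\zeta\nabla_\theta V^\theta(x)\cdot B$ by at most

$$
C\zeta^2\|G\|(\|\phi\|+\|G\|)v\le C\zeta^2\big(\|G\|^2+\eta\|G\|+\|G\|\,\|\phi\|\,\|\phi\|_\pi\big),
$$

where we used $\|\phi\|,v\le C$. By (4.4), (4.5) and $\nu(x,x)\ge1$,

$$
\nabla_\theta V^\theta(x)\cdot B\ge(1-\eta)^2\sum_{y,a}\nu(x,y)d(y)G(y,a)^2-C\eta\|G\|\ge\frac1{4D}\sum_aG(x,a)^2-C\eta\|G\|.
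$$

Young's inequality, including $\zeta\eta\|G\|\le\zeta^2\|G\|^2+\eta^2$, now yields (4.9).

For (4.10), stationarity of $\pi$ implies $\pi\ge(1-\kappa)\pi P\ge\gamma\,\pi P$. By Jensen's inequality, $\|P\phi\|_\pi^2\le\|\phi\|_\pi^2/\gamma$. Hence

$$
\phi^\top\Pi(I-\gamma P)\phi\ge(1-\sqrt\gamma)\|\phi\|_\pi^2\ge\frac1{2H}\|\phi\|_\pi^2 .
$$

With (4.2) and (4.11), this gives $\mathcal LY\le-\|\phi\|_\pi^2/(2H)+C\zeta\|G\|v$. Another application of Young's inequality completes the proof. ∎

### 4.3 Poisson Equations

In the next lemma, the weight $w$ is either the constant $1$ or $\|G\|$, and $w_k=w(z_k)$.

**Lemma 4.5.** *Fix $\lambda\in(0,1]$ and put*

$$
\mathcal E_{m,n}=C\Big(\lambda h\sum_{k=m}^{n-1}w_k^2+\frac{h\ell}\lambda\Big).
$$

*For each fixed function $s$ or $U$ below, the stated inequality holds simultaneously for all $0\le m\le n\le NT$ with probability at least $1-2NTe^{-\ell}$.*

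*(i) Suppose that $s(z,x,a,y)$ satisfies $|s|+\|\nabla_zs\|\le Cw(z)$. Let $\bar s(z)$ be its mean under $\pi_\theta(x,a)p(y|x,a)$. Then*

$$
\Big|h\sum_{k=m}^{n-1}\big[s(z_k,x_k,a_k,y_k)-\bar s(z_k)\big]\Big|\le\mathcal E_{m,n}.
$$

*(ii) Suppose that $\|\nabla U\|+\|\nabla^2U\|\le Cw$. Then*

$$
\Big|U(z_n)-U(z_m)-h\sum_{k=m}^{n-1}\mathcal LU(z_k)\Big|\le\mathcal E_{m,n}.
$$

*Proof.* Write (2.3) as $z_{k+1}=z_k+h\,\Xi(z_k,x_k,a_k,y_k)$, where $\Xi$ is regular in $z$. Lemma 4.2 gives $\|\nabla G\|\le C\|G\|$. By Gronwall's inequality and (4.1), $w\le e^{Ch}w_k\le2w_k$ on the segment from $z_k$ to $z_{k+1}$.

(i) Define

$$
v_z(x)=\sum_{a,y}g_\theta(x,a)p(y|x,a)s(z,x,a,y)-\bar s(z),\qquad u_z=Z_\theta v_z.
$$

By Lemma 4.1, $u_z-\hat P_\theta u_z=v_z$ and $\|u_z\|+\|\nabla_zu_z\|\le Cw(z)$. The variables

$$
\chi_k=s(z_k,x_k,a_k,y_k)-\bar s(z_k)+u_{z_k}(x_{k+1})-u_{z_k}(x_k)
$$

therefore have mean zero given the history up to $x_k$, and $|\chi_k|\le Cw_k$. The sum to be estimated equals

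$$
h\sum_{k=m}^{n-1}\chi_k+h\big[u_{z_m}(x_m)-u_{z_n}(x_n)\big]+h\sum_{k=m}^{n-1}\big[u_{z_{k+1}}(x_{k+1})-u_{z_k}(x_{k+1})\big].
$$

The last two terms are bounded by $Ch+Ch^2\sum_kw_k$. This is at most $\mathcal E_{m,n}$, because $hw_k\le\lambda w_k^2+h^2/\lambda$ and $hT\le1$.

For the first term, fix $m$ and a sign. By Hoeffding's lemma,

$$
\exp\Big(\pm\lambda\sum_{k=m}^{n-1}\chi_k-C\lambda^2\sum_{k=m}^{n-1}w_k^2\Big),\qquad n\ge m,
$$

is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $e^\ell$ is at most $e^{-\ell}$. A union bound over $m$ and the sign proves (i).

(ii) Apply (i) to $s=\nabla U\cdot\Xi$, for which $\bar s=\mathcal LU$. The Taylor remainders sum to at most $Ch^2\sum_kw_k$, which was bounded above. ∎

We also need the noise accumulated by the critic. Define

$$
\omega_k=\gamma\sum_{a'}g_k(y_k,a')Q_k(y_k,a')-\gamma(P_{\theta_k}Q_k)(\xi_k),
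$$

$$
\bar\omega_0=0,\qquad \bar\omega_{k+1}(\xi)=\bar\omega_k(\xi)+h\mathbf 1_{\{\xi_k=\xi\}}\big(\omega_k-\bar\omega_k(\xi)\big).
$$

Let $\tau_1<\tau_2<\cdots$ be the times of the visits to $\xi$, with $\omega_{\tau_i}=0$ if there is no $i$th visit. After the $j$th visit, $\bar\omega(\xi)=\sum_{i\le j}h(1-h)^{j-i}\omega_{\tau_i}$. The $\omega_{\tau_i}$ are martingale differences bounded by $H$, and the squared coefficients sum to at most $h$. Azuma's inequality and a union bound over $j$ give $\max_{k\le NT}|\bar\omega_k(\xi)|\le H\sqrt{2h\ell}$ with probability at least $1-2NTe^{-\ell}$.

Write $G_k,\phi_k,\pi_k$ for the values at $z_k$, and put

$$
I_G(m,n)=h\sum_{k=m}^{n-1}\|G_k\|^2,\qquad I_\phi(m,n)=h\sum_{k=m}^{n-1}\|\phi_k\|_{\pi_k}^2 .
$$

Apply Lemma 4.5 with $w=1$ and $\lambda=1/T$ to $Y$, $\theta(\xi)$, $\psi(\xi)$ and the indicator of each $\xi$. Apply it with $w=\|G\|$ and $\lambda=\zeta^2$ to each $W_x$. Together with the bounds on $\bar\omega$, these are at most $6|\mathcal X|K$ events.

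By (4.1) and $\pi\ge\eta/(KD)$, there is therefore an event $\Omega$ of probability at least $1-\delta$ on which, for all $0\le m\le n\le NT$,

$$
\Big|U(z_n)-U(z_m)-h\sum_{k=m}^{n-1}\mathcal LU(z_k)\Big|\le
\begin{cases}
C,&U=Y,\ \theta(\xi),\ \psi(\xi),\\
C\big(\zeta^2I_G(m,n)+\rho\big),&U=W_x,
\end{cases} \tag{4.13}
$$

$$
h\sum_{k=m}^{n-1}\mathbf 1_{\{\xi_k=\xi\}}\ge\frac{\eta h(n-m)}{KD}-C,\qquad \|\bar\omega_n\|_\infty\le\frac C{\sqrt T}. \tag{4.14}
$$

Lemma 4.6 and Lemmas 5.1–5.3 are deterministic statements on $\Omega$.

### 4.4 A Priori Bounds

Define the nonincreasing sequences

$$
E_m=\max_{m\le k\le NT}e(\theta_k),\qquad \Phi_m=\max_{m\le k\le NT}\|\phi_k\|.
$$

By (4.9) and (4.13), for $m\le i\le j\le NT$,

$$
W_x(z_j)-W_x(z_i)\ge\frac{\zeta h}{4D}\sum_{k=i}^{j-1}\sum_aG_k(x,a)^2-C\big(\zeta^2I_G(i,j)+\rho+\zeta^2\Phi_m^2I_\phi(i,j)\big). \tag{4.15}
$$

Sum this over $x$. Since $\zeta\le1/C_0$, the term $C\zeta^2I_G$ can be absorbed, and we obtain

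$$
\zeta I_G(i,j)\le C\Big(\max_x|W_x(z_j)-W_x(z_i)|+\rho+\zeta^2\Phi_m^2I_\phi(i,j)\Big). \tag{4.16}
$$

**Lemma 4.6.** *We have $I_\phi(0,NT)\le C$, and $\|\psi(z_k)\|\le C\log T$ for all $k\le NT$.*

*Proof.* On the whole interval $[0,NT]$, (4.10) and (4.13) give $I_\phi\le C(1+\zeta I_G)$, while (4.16) gives $\zeta I_G\le C(1+\zeta^2I_\phi)$. Since $\zeta\le1/C_0$, these imply $I_\phi\le C$.

The logits at each state sum to zero, so $\sum_ae^{\theta_k(x,a)}\ge1$. Because $0\le Q_k\le H$,

$$
\mathcal L\theta(\xi)\big|_{z_k}\ge-Hf_k(\xi)\ge-He^{\theta_k(\xi)}.
$$

Suppose that $\theta_n(\xi)<-\log T$. Let $m$ be the smallest index such that $\theta_k(\xi)<-\log T$ for all $m\le k\le n$. Then $m\ge1$ and $\theta_m(\xi)\ge-\log T-hH$. Between steps $m$ and $n$ the drift is at least $-H/T$. Hence (4.13) gives $\theta_n(\xi)\ge-\log T-C$.

Every logit is thus bounded below by $-\log T-C$, and the zero sum bounds it above by $K(\log T+C)$. Finally, $\|\psi-\theta\|\le C$. ∎

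## 5 Convergence of the One-Chain Algorithm

We divide the run into windows of $n_0$ steps, where

$$
J=\lceil2H\log T\rceil,\qquad n_0=\Big\lfloor\frac{NT}{4J}\Big\rfloor .
$$

These choices ensure that

$$
hn_0\ge\frac T{C\log T},\qquad \Big(1-\frac1{2H}\Big)^J\le\frac1T,\qquad 2Jn_0\le\frac{NT}2. \tag{5.1}
$$

### 5.1 Critic convergence

**Lemma 5.1.** *If $m+n_0\le NT$, then $\Phi_{m+n_0}\le C(E_m+T^{-1/2})$.*

*Proof.* Let $\Delta_k=Q_k-Q^*-\bar\omega_k$. At step $k$ only the coordinate $\xi_k$ changes, and

$$
\Delta_{k+1}(\xi_k)=(1-h)\Delta_k(\xi_k)+hv_k,\qquad v_k=\big(Q^{\theta_k}-Q^*+\gamma P_{\theta_k}\phi_k\big)(\xi_k).
$$

We also have

$$
\phi_k=\Delta_k+\bar\omega_k+Q^*-Q^{\theta_k}. \tag{5.2}
$$

By (4.2) and (4.14), $|v_k|\le\gamma\|\Delta_k\|_\infty+b$ for $k\ge m$, where $b=2E_m+CT^{-1/2}$.

Suppose that $\|\Delta_i\|_\infty\le Hb+s$ for some $i\ge m$ and $s\ge0$. By induction, this bound persists, and $|v_k|\le Hb+\gamma s$ for $k\ge i$. After $j$ further visits to $\xi$,

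$$
|\Delta(\xi)|\le Hb+\gamma s+(1-h)^j(1-\gamma)s.
$$

Since $(1-h)^N\le1/2$, we may replace $s$ by $(1-\frac1{2H})s$ once every pair has been visited $N$ more times. By (4.14), this takes at most $CN/\eta$ steps.

By (4.1) and (5.1), a window contains at least $C_0\log T/C\ge J$ such blocks. Starting from $s=\|\Delta_m\|_\infty\le2H$, we obtain $\|\Delta_k\|_\infty\le Hb+2H/T$ for $k\ge m+n_0$. The lemma follows from (5.2). ∎

### 5.2 Actor convergence

The following two lemmas have the same error term,

$$
\sigma_m=\zeta E_m+\zeta\Phi_m^2+\rho .
$$

The first says that value, once gained, is almost retained.

**Lemma 5.2.** *For every $x$ and all $m\le i\le j\le NT$, we have $V^{\theta_j}(x)\ge V^{\theta_i}(x)-C\sigma_m$.*

*Proof.* For $k\ge m$ and every state $y$, the value $V^{\theta_k}(y)$ lies in $[V^*(y)-E_m,V^*(y)]$. By (4.7), $\max_y|W_y(z_j)-W_y(z_i)|\le C(E_m+\rho)$. Then (4.16) and Lemma 4.6 give

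$$
\zeta I_G(i,j)\le C(E_m+\rho+\Phi_m^2).
$$

Substitute this in (4.15), drop the nonnegative term, and use $I_\phi\le C$ again. The result is $W_x(z_j)-W_x(z_i)\ge-C\sigma_m$. By (4.7), the same estimate holds for $V^\theta(x)$. ∎

The second says that no action stays advantageous for an entire window. This is where the bias is used.

**Lemma 5.3.** *Let $m+n_0\le NT$. For every $(x,a)$ there is an index $i\in[m,m+n_0)$ such that*

$$
Q^{\theta_i}(x,a)-V^{\theta_i}(x)\le\beta+C\sigma_m .
$$

*Proof.* For $k\ge m$, (4.3) gives $\|G_k\|^2\le C\|G_k\|\le C(E_m+\eta)$. Combining (4.6), (4.8) and $d\ge1/D$, we find a constant $C_1$ of the form $M^{c'}$ such that

$$
\mathcal L\psi(x,a)\big|_{z_k}\ge\zeta d_{\theta_k}(x)\Big[g_k(x,a)\big(Q^{\theta_k}(x,a)-V^{\theta_k}(x)-C_1\sigma_m\big)+\frac{\eta\,r_{\min}}K\Big].
$$

Suppose that $Q^{\theta_k}(x,a)-V^{\theta_k}(x)>\beta+C_1\sigma_m$ throughout the window. Since $g_k\ge\eta/K$, the drift is then at least

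$$
\frac{\zeta\eta(\beta+r_{\min})}{KD}\ge\frac{C_0\log^2T}{KD\,T}.
$$

By (4.13) and (5.1), $\psi(x,a)$ increases during the window by at least $C_0\log T/C-C$. For $c$ large enough, this contradicts Lemma 4.6. ∎

*Proof of Theorem 3.3.* We work on $\Omega$. Let $m+2n_0\le NT$ and $m'=m+n_0$. Lemma 5.1, together with $E_m\le H$ and $1/T\le\rho$, gives $\Phi_{m'}^2\le C(E_m+\rho)$. Hence

$$
\sigma_{m'}\le C(\zeta E_m+\rho).
$$

Fix a state $x$ and an optimal action $a^*$ at $x$. By Lemma 5.3 and (4.2), there is an $i\in[m',m'+n_0)$ such that

$$
V^{\theta_i}(x)\ge Q^{\theta_i}(x,a^*)-\beta-C\sigma_{m'}\ge V^*(x)-\gamma E_m-\beta-C\sigma_{m'}.
$$

The index $i$ depends on $x$. However, Lemma 5.2 extends this bound, with a larger $C$, to every $k\ge m+2n_0$. Therefore

$$
E_{m+2n_0}\le(\gamma+C\zeta)E_m+\beta+C\rho\le\Big(1-\frac1{2H}\Big)E_m+\beta+C\rho .
$$

Iterating $J$ times from $E_0\le H$ and using (5.1), we obtain

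$$
\max_{NT/2\le k\le NT}e(\theta_k)\le\frac HT+2H(\beta+C\rho)\le C(\beta+\rho).
$$

The Bellman equations for $f_k$ and $g_k$ give $\|V^{f_k}-V^{g_k}\|_\infty\le\eta H^2\le C\rho$. This proves (3.1).

For the ODE, take $\delta=1/4$ and let $N\to\infty$ with the other parameters fixed. Apply Lemma 4.5(ii) to each coordinate of $z$, with $w=1$ and $\lambda=N^{-1/2}$. With probability at least $3/4$,

$$
\max_{n\le NT}\Big\|z_n-z_0-h\sum_{k<n}\mathcal Lz\big|_{z_k}\Big\|\le C(T+\ell)N^{-1/2}.
$$

For each large $N$, choose a sample path which satisfies both this bound and (3.1). The vector field (2.4) is bounded and Lipschitz on the invariant set $\mathcal Z$. By Gronwall's inequality, the chosen paths $z_{\lfloor Nt\rfloor}$ converge uniformly on $[0,T]$ to the solution of (2.4). The right side of (3.1) does not depend on $N$, so the bound passes to the limit. ∎

## 6 Slow Convergence of the Two-Chain ODE

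In the example below, the actor first acquires a moderate preference for a slightly suboptimal action. While it undoes this preference, the $K-2$ worthless actions keep losing probability. This saturates the softmax and slows the correction.

*Proof of Theorem 3.5.* **The MDP.** The states are $0$ and $1$, and $\gamma=1/2$. In state $0$, every action has reward $0$ and leads to state $1$ with probability $\varepsilon$. In state $1$:

- Action $1$ has reward $1$ and leads to state $0$.
- Action $2$ has reward $\frac34+3\varepsilon$ and leads to each state with probability $\frac12$.
- Actions $3,\dots,K$ have reward $0$ and lead to state $0$.

For either value of $\kappa$, all expected hitting and return times are at most $1+1/\varepsilon$.

Write $\hat V(x)=\sum_ag(x,a)Q(x,a)$, and abbreviate $Q(1,a)$, $f(1,a)$, $g(1,a)$ to $Q_a$, $f_a$, $g_a$. Consider the box

$$
0\le Q(0,\cdot)\le2\varepsilon,\qquad 0\le Q(1,\cdot)\le1+5\varepsilon .
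$$

In this box, the targets $r+\gamma PQ$ at state $0$ lie in $[0,2\varepsilon]$. The targets $q_a$ at state $1$ are nonnegative and satisfy

$$
1\le q_1\le1+\varepsilon,\qquad q_2\le\tfrac34+\tfrac72\varepsilon+\tfrac14\hat V(1)\le1+5\varepsilon,\qquad q_a\le\varepsilon\quad(a\ge3). \tag{6.1}
$$

The box is therefore invariant under (2.2). It is invariant under the Bellman optimality operator for the same reason, so it contains $Q^*$, and $Q^*(1,a)\le1+\varepsilon$ for $a\ne2$.

Always choosing action $2$ gives $V^*(1)\ge1+4\varepsilon$. Consequently,

$$
f_2\le\tfrac12\quad\Longrightarrow\quad V^*(1)-V^f(1)\ge\sum_af_a\big(V^*(1)-Q^*(1,a)\big)\ge\tfrac32\varepsilon. \tag{6.2}
$$

**Change of variables.** By uniqueness for (2.2), actions $3,\dots,K$ have identical trajectories. Put $w_a=e^{-\theta(1,a)}$ and $S=\sum_{a=1}^K1/w_a$. The logits sum to zero, so $w_1w_2w_3^{K-2}=1$ and $S\ge K$. The actor equation becomes

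$$
\dot w_a=\frac{\zeta_t\nu^f_\mu(1)}S\Big(\sum_{a'}f_{a'}Q_{a'}-Q_a\Big). \tag{6.3}
$$

Let $u_a=w_a-w_1$. Then $\dot u_a$ equals $Q_1-Q_a$ times a positive factor that does not depend on $a$.

At time zero, $\dot Q_a$ is proportional to $r(1,a)$. Hence $u_2,u_3>0$ for small $t>0$. Let $t_*\in(0,\infty]$ be the first positive time at which one of them vanishes. Up to time $t_*$, action $1$ is the most likely action, so (6.2) applies. It remains to bound $\int_0^{t_*}\zeta_s\,ds$ from below when $t_*<\infty$.

**The critic.** Put $m_t=1-\exp(-\alpha\int_0^t\pi^{g_s}(1,1)\,ds)$. By variation of constants, $Q_a(t)$ is an integral of the past targets $q_a$ against nonnegative weights. For $t\le t_*$ the total weight is at most $m_t$, with equality for $a=1$. By (6.1),

$$
m_t\le Q_1\le(1+\varepsilon)m_t,\qquad 0\le Q_2\le(1+5\varepsilon)m_t,\qquad 0\le Q_3\le\varepsilon m_t .
$$

Thus $u_3$ is strictly increasing on $[0,t_*]$, so $u_2(t_*)=0$. The same bounds give

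$$
-6\varepsilon\,\dot u_3\le\dot u_2\le2\dot u_3. \tag{6.4}
$$

**The initial phase.** While $u_3\le1/4$, (6.4) gives $u_2\le1/2$. Since $\max_aw_a\ge1$, we have $w_1\ge1/2$, and so $f_1=1/(w_1S)\le2/K$. Then $g_2\le g_1\le2/K$, and

$$
\hat V(1)\le\frac4K(1+5\varepsilon)+\varepsilon\le\frac12 .
$$

By (6.1), $q_2\le0.9$ throughout this initial interval. Hence $Q_2\le0.9\,m_t$ and $\dot u_2\ge0.09\,\dot u_3$ there. It follows that $u_3$ reaches $1/4$ before $t_*$, and $u_2\ge0.02$ at that time.

From (6.4) we now obtain $0=u_2(t_*)\ge0.02-6\varepsilon\,u_3(t_*)$. Therefore

$$
w_3(t_*)\ge u_3(t_*)\ge\frac1{300\varepsilon}. \tag{6.5}
$$

**The time required.** We have $S\ge2(w_1w_2)^{-1/2}=2w_3^{(K-2)/2}$, as well as $\nu^f_\mu\le2$ and $0\le Q\le2$. Then (6.3) gives

$$
\frac d{dt}w_3^{K/2}\le K\zeta_t .
$$

Since $w_3(0)=1$, (6.5) implies $1+K\int_0^{t_*}\zeta_s\,ds\ge(300\varepsilon)^{-K/2}$. This proves (3.2). ∎

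## Appendix

### A Negative rewards

We verify Remark 3.6(3). Suppose that Assumption 3.2 holds, and that $-1\le r\le-q$ and $-H\le Q_0\le-q$ for some $q>0$. Then $-H\le Q_t\le-q$ along (2.4).

Let $a(\cdot)$ be any deterministic policy, and suppose that initially

$$
1-f(x,a(x))<\frac{\eta q}{2KH}\qquad\text{for all }x. \tag{A.1}
$$

While (A.1) holds, every action $b\ne a(x)$ satisfies

$$
\dot\theta(x,b)\le\zeta d(x)\Big[-\frac{\eta q}K+Hf(x,b)\Big]\le-\frac{\zeta\eta q}{2KD}.
$$

The sum of the logits at $x$ is constant, so $\theta(x,a(x))$ increases. Hence $f(x,a(x))$ increases and (A.1) persists. The policy converges exponentially fast to $a(\cdot)$, whatever its value.
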